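# Distributed Network Monitoring and Multicommodity Flows: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Awerbuch and Khandekar (PODC 2007) gave distributed $(1+\epsilon)$-approximation algorithms for two mutually dual problems on paths of at most $L$ hops:

- *Passive Commodity Monitoring*: choose link sampling frequencies of least cost so that every source-sink path is sampled often enough.
- *Maximum Throughput Multicommodity Flow*: route the most profitable flow that the link capacities allow.

We give a short, self-contained proof of their theorem in their model, in which synchronous routers know the commodities and the global parameters and exchange real numbers with their neighbors. The algorithm is one loop of multiplicative updates whose two time averages solve the two problems. Its analysis consists of one induction and two telescoping sums. Up to factors polynomial in $1/\epsilon$ and in the logarithms of the parameters, it also lowers the convergence time from $L^3$ to $L^2$.

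**Keywords:** packing and covering, multiplicative updates, hop-constrained flows, distributed algorithms

## 1. INTRODUCTION

Monitoring all short paths of a network is a covering problem with exponentially many constraints. Routing along these paths is the dual packing problem. A distributed algorithm for either must converge in few steps, and each step must be executable without listing the paths. Awerbuch and Khandekar [2] achieved both by raising the monitoring frequencies in carefully limited increments. This paper achieves both by updating the flows and reading the frequencies off the congestion, which leaves much less to prove.

### 1.1 Distributed ROUTERS Model

We use the model of [2]. The network is a directed graph $G=(V,E)$ with $n$ nodes and $m$ links, without parallel links or isolated nodes. Time proceeds in synchronous rounds, and in each round the two ends of a link may exchange messages in both directions. Both ends of a link $e$ know its parameter $c_e$. All routers know the list of commodities, the values $n,L,\epsilon$, and the range of the $c_e$.

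**Complexity measures.** We count rounds, messages, space, and the total number of operations, with the same accounting as [2]. A router is associated with each link, so messages and space are measured per link. A message or memory cell holds one real number, and a link may carry several messages in a round. Arithmetic operations, including exponentials and logarithms, have unit cost.

### 1.2 Passive Commodity Monitoring Problem

Commodity $i\in\{1,\dots,k\}$ has a source $s_i$, a sink $t_i\ne s_i$, and a demand $d_i>0$. Let $\mathcal P_i$ consist of all $s_i$-$t_i$ paths with at most $L$ hops, simple or not. Put $\mathcal P=\bigcup_i\mathcal P_i$, and write $d_p=d_i$ for $p\in\mathcal P_i$. In sums and products indexed by $e\in p$ or $p\ni e$, each traversal of $e$ by $p$ contributes one term.

Sampling link $e$ at frequency $x_e$ costs $c_ex_e$, where $c_e>0$. With $x(p)=\sum_{e\in p}x_e$, the problem is

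$$\min\ \operatorname{cost}(x)=\sum_{e}c_ex_e\qquad\text{s.t.}\quad x(p)\ge d_p\ \ \forall p\in\mathcal P,\qquad x\ge0. \tag{1}$$

### 1.3 Maximum Multicommodity Flow Problem

Now read $c_e$ as a capacity and $d_i$ as a profit per unit of flow. The problem is

$$\max\ \operatorname{val}(f)=\sum_{p}d_pf_p\qquad\text{s.t.}\quad \sum_{p\ni e}f_p\le c_e\ \ \forall e\in E,\qquad f\ge0. \tag{2}$$

As in [2], a flow is reported by giving the amount of each commodity on each link.

**REMARK 1.1 (WEAK DUALITY).** *Any feasible $x$ and $f$ satisfy*

$$\operatorname{val}(f)\le\sum_pf_p\,x(p)=\sum_ex_e\sum_{p\ni e}f_p\le\operatorname{cost}(x).$$

### 1.4 Our results

Let $C=\max_e c_e/\min_e c_e$ and $D=\max_i d_i/\min_i d_i$.

**THEOREM 1.2 (MAIN).** *Let $0<\epsilon\le1/2$. In the ROUTERS model of Section 1.1, a deterministic algorithm computes feasible solutions $\hat x$ of (1) and $\hat f$ of (2) with $\operatorname{cost}(\hat x)\le(1+\epsilon)\operatorname{val}(\hat f)$. Both are therefore $(1+\epsilon)$-approximate. The algorithm makes*

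$$T=O\!\left(\frac{(L\log n+\log C)\,\log(1+LD)}{\epsilon^3}\right)$$

*steps and uses*

- *$LT$ rounds,*
- *$O(kL)$ space per router,*
- *$O(kLT)$ messages per router,*
- *$O(mkLT)$ operations in total.*

For larger $\epsilon$, run the algorithm with $\epsilon=1/2$.

The main theorem of [2] asserts the same approximation in

$$O\!\left(L^3\cdot\frac{\log^2(nC/\epsilon)}{\epsilon^4}\cdot\log\frac{mCD}{\epsilon}\right)$$

rounds, with the other bounds shown in Figure 1. Since $\log(1+LD)\le L\log(1+D)\le L\log(mCD/\epsilon)$, we have

$$LT=O\!\left(L^3\cdot\frac{\log(nC)}{\epsilon^3}\cdot\log\frac{mCD}{\epsilon}\right).$$

Thus Theorem 1.2 implies all four bounds of [2].

| Reference | Rounds | Messages | Space | Computation |
|---|---|---|---|---|
| [2] | $\tilde O(L^3)$ | $\tilde O(kL^3)$ | $\tilde O(kL)$ | $\tilde O(mkL^3)$ |
| Theorem 1.2 | $\tilde O(L^2)$ | $\tilde O(kL^2)$ | $O(kL)$ | $\tilde O(mkL^2)$ |

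**Figure 1:** Bounds for both problems. Here $\tilde O$ hides factors polynomial in $\log(mkLCD)/\epsilon$.

### 1.5 Existing work

**The original proof.** The algorithm of [2] builds on Luby and Nisan [8]. Its analysis involves steps nested in phases, an invariant for a price threshold, a step-size rule, a separate treatment of over-covered paths, and an integral estimate for the dual solution. It is written out for set cover, and the proof for general demands is omitted as similar. We need none of these components. We do reuse the dynamic program of [2] for summing over paths, and prove it in Section 3.1.

**Explicit packing and covering programs.** The closest algorithm to ours is that of Allen-Zhu and Orecchia [1]. Our flow update is theirs with the thresholding of the exponent removed. They also obtain a covering solution from averaged prices, and their iteration bound has the same form as our $T$. Their proof couples a gradient-descent lemma with a mirror-descent lemma, and treats covering by a further argument. Diakonikolas and Orecchia [5] simplify that analysis using local smoothness and an approximate duality gap. They use powers of the congestion as prices, as we do, and achieve a better dependence on the accuracy, $\epsilon^{-2}$.

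Both algorithms truncate the gradient separately for each packing variable. Here those variables are paths, and truncation destroys the product form that the dynamic program needs.

**Other sources of ideas.** Maintaining feasibility by making congested links prohibitively expensive is a standard device; see [3]. Garg and Young [6] use time-averaged congestion signals as a dual solution for a multiplicative rate-control protocol. Shifted prices like ours appear in online primal-dual algorithms [4].

**Later flow algorithms.** Haeupler, Hershkowitz and Saranurak [7] compute length-constrained flows with short messages and near-integrality guarantees, which we do not address. Their construction is much longer and has a higher polynomial dependence on $L$.

**What is new.** Our contribution is the proof of Lemma 2.4, which we have not seen elsewhere. It shows that no truncation is needed. The flow on a path may collapse in one step, so a smoothness argument does not apply directly. But prices can only *rise* slowly, and this one-sided bound suffices if the update is linearized at the new flow instead of the old one.

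## 2. ALGORITHM FOR THE COVERING PROGRAM AND ITS DUAL

In this section every path has its own variable. Sections 3 and 4 show how the routers carry out exactly the same computation without listing the paths.

Rescale so that $1\le c_e\le C$ and $1\le d_i\le D$. Among commodities with the same source and sink, keep only one of largest demand, which changes neither optimum. Each path now belongs to one commodity.

### 2.1 The algorithm

Put $\delta=\epsilon/12$ and $P=(2n)^L$, and define $K,\eta,T$ by

$$(1+\delta)^K=1+LD,\qquad \exp(\eta K)=1+\delta,\qquad T=\left\lceil\frac{\ln(2PC)}{\delta\eta}\right\rceil .$$

Since $1/\eta=\ln(1+LD)/\ln^2(1+\delta)$, this $T$ obeys the bound in Theorem 1.2. Also $K\ge1$, so $\exp(\eta)\le1+\delta$.

In the algorithm of Figure 2, an overloaded link charges a price. A path gains flow when its profit exceeds its total price, and loses flow in the opposite case.

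> 1. Set $f^0_p=1/P$ for all $p\in\mathcal P$.
> 2. **For** $j=0,\dots,T-1$, compute the congestions, the prices, and the next flow:
>
> $$\ell^j_e=\frac1{c_e}\sum_{p\ni e}f^j_p,\qquad x^j_e=\frac{\max\{1,\ell^j_e\}^K-1}{L}, \tag{3}$$
>
> $$f^{j+1}_p=f^j_p\,\exp\!\Big(\eta\Big(1-\frac{x^j(p)}{d_p}\Big)\Big). \tag{4}$$
>
> 3. Let $\bar x=\frac1T\sum_{j<T}x^j$ and $\bar f=\frac1T\sum_{j<T}f^j$. **Output** $\hat x=\bar x/(1-\delta)$ and $\hat f=\bar f/(1+\delta)^2$.

**Figure 2:** The algorithm for (1) and (2).

**LEMMA 2.1.** *The outputs $\hat x$ and $\hat f$ are feasible, and $\operatorname{cost}(\hat x)\le(1+\epsilon)\operatorname{val}(\hat f)$.*

### 2.2 Proof of Lemma 2.1

We check the capacities, then the demands, and then compare the two objectives. Let $\ell^T_e$ denote the congestion of $f^T$, as in (3).

**LEMMA 2.2 (CAPACITIES).** *For every link $e$, we have $\ell^0_e\le1$, and $\ell^j_e\le(1+\delta)^2$ for $0\le j\le T$.*

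PROOF. A traversal of $e$ by an $h$-hop path is determined by its position and the other $h-1$ nodes of the path. So there are at most $\sum_{h=1}^Lhn^{h-1}\le\sum_{h=1}^L(2n)^{h-1}\le P$ traversals, and $\ell^0_e\le1$.

We continue by induction. Prices are nonnegative, so (4) gives

$$\ell^{j+1}_e\le\exp(\eta)\,\ell^j_e. \tag{5}$$

If $\ell^j_e\le1+\delta$, it follows that $\ell^{j+1}_e\le(1+\delta)^2$. Otherwise $x^j_e\ge D$ by the choice of $K$. Then no path through $e$ gains flow, and $\ell^{j+1}_e\le\ell^j_e$. □

**LEMMA 2.3 (DEMANDS).** *Every $p\in\mathcal P$ satisfies $\bar x(p)\ge(1-\delta)d_p$.*

PROOF. Lemma 2.2, applied to any link of $p$, gives $f^T_p\le(1+\delta)^2C\le2C$. Taking logarithms in (4) and summing over $j$ gives

$$\eta T\Big(1-\frac{\bar x(p)}{d_p}\Big)=\ln\frac{f^T_p}{f^0_p}\le\ln(2PC)\le\delta\eta T.\qquad\square$$

**LEMMA 2.4 (OBJECTIVES).** $\operatorname{cost}(\bar x)\le(1+2\delta)\operatorname{val}(\bar f)+\delta\operatorname{val}(f^0)$.

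PROOF. Write $V_j=\operatorname{val}(f^j)$, and fix $1\le j<T$. By (5), the quantity $1+Lx_e=\max\{1,\ell_e\}^K$ grows in one step by a factor of at most $\exp(\eta K)=1+\delta$. That is, $x^j_e\le(1+\delta)x^{j-1}_e+\delta/L$. Since a path has at most $L$ hops and $d_p\ge1$,

$$x^j(p)\le(1+\delta)\,x^{j-1}(p)+\delta d_p .$$

A link has a positive price only if its congestion exceeds 1. Hence

$$\operatorname{cost}(x^j)\le\sum_ec_e\ell^j_ex^j_e=\sum_pf^j_p\,x^j(p)\le\delta V_j+(1+\delta)\sum_pf^j_p\,x^{j-1}(p). \tag{6}$$

To bound the last sum, read (4) backwards and use $\exp(z)\ge1+z$, which holds for every real $z$:

$$f^{j-1}_p=f^j_p\exp\!\Big(\eta\Big(\frac{x^{j-1}(p)}{d_p}-1\Big)\Big)\ \ge\ f^j_p+\eta f^j_p\Big(\frac{x^{j-1}(p)}{d_p}-1\Big).$$

Multiplying by $d_p/\eta$ and summing over $p$ gives

$$\sum_pf^j_p\,x^{j-1}(p)\le V_j+\frac{V_{j-1}-V_j}{\eta}. \tag{7}$$

By (6) and (7),

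$$\operatorname{cost}(x^j)\le(1+2\delta)V_j+\frac{1+\delta}{\eta}\,(V_{j-1}-V_j).$$

Sum this over $1\le j<T$ and divide by $T$. Since $x^0=0$ by Lemma 2.2, and every $V_j$ is nonnegative,

$$\operatorname{cost}(\bar x)\le(1+2\delta)\operatorname{val}(\bar f)+\frac{1+\delta}{\eta T}\,V_0 .$$

Finally, $P\ge4$ gives $\delta\eta T\ge\ln8>1+\delta$, so the coefficient of $V_0$ is at most $\delta$. □

PROOF OF LEMMA 2.1. By Lemma 2.2, the flows $f^0$ and $\hat f$ are feasible. By Lemma 2.3, so is $\hat x$. Weak duality gives $\operatorname{val}(f^0)\le\operatorname{cost}(\hat x)$, and Lemma 2.4 then yields

$$(1-2\delta)\operatorname{cost}(\hat x)\le(1+2\delta)(1+\delta)^2\operatorname{val}(\hat f).$$

The lemma follows because

$$\frac{(1+2\delta)(1+\delta)^2}{1-2\delta}\le\frac1{(1-2\delta)^2(1-\delta)^2}\le\frac1{1-6\delta}=\frac1{1-\epsilon/2}\le1+\epsilon.\qquad\square$$

## 3. DISTRIBUTED ALGORITHM FOR PASSIVE COMMODITY MONITORING

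At the start of step $j$, both ends of each link $e$ hold its accumulated price $X_e=\sum_{j'<j}x^{j'}_e$. Define link weights $w_i(e)=\exp(-\eta X_e/d_i)$. Unrolling (4) gives

$$f^j_p=\frac{\exp(\eta j)}{P}\prod_{e\in p}w_i(e)\qquad\text{for }p\in\mathcal P_i. \tag{8}$$

To perform the step, link $e$ needs only the $k$ totals

$$F^j_i(e)=\sum_{p\in\mathcal P_i:\ p\ni e}f^j_p .$$

From these it obtains $\ell^j_e=\sum_iF^j_i(e)/c_e$, computes $x^j_e$ by (3), and adds $x^j_e$ to $X_e$. After $T$ steps it outputs $\hat x_e=X_e/((1-\delta)T)$.

### 3.1 Computing the link totals in $L$ rounds

We use the forward-backward dynamic program of [2]. The weight of a path is the product of the $w_i(e)$ along it, and the empty path has weight 1. Let $A^h_i(v)$ be the total weight of the $s_i$-$v$ paths with *exactly* $h$ hops. Let $B^h_i(v)$ be the total weight of the $v$-$t_i$ paths with *at most* $h$ hops.

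Writing $[\cdot]$ for an indicator, we have $A^0_i(v)=[v=s_i]$ and $B^0_i(v)=[v=t_i]$. Splitting off the last link or the first link, respectively, gives

$$A^{h+1}_i(v)=\sum_{(u,v)\in E}A^h_i(u)\,w_i(u,v),\qquad B^{h+1}_i(u)=[u=t_i]+\sum_{(u,v)\in E}w_i(u,v)\,B^h_i(v). \tag{9}$$

A path of $\mathcal P_i$ with a marked traversal of $e=(u,v)$ consists of an $s_i$-$u$ path with some number $h$ of hops, the link $e$, and a $v$-$t_i$ path with at most $L-1-h$ hops. This correspondence is a bijection, because paths need not be simple. So (8) gives

$$F^j_i(e)=\frac{\exp(\eta j)}{P}\;w_i(e)\sum_{h=0}^{L-1}A^h_i(u)\,B^{L-1-h}_i(v). \tag{10}$$

Figure 3 shows the resulting protocol.

> 1. **For** $h=0,\dots,L-1$, in one round: over each link $(u,v)$ and for all $i$, node $u$ sends $A^h_i(u)$ and node $v$ sends $B^h_i(v)$. Each node then evaluates (9).
> 2. Both ends of each link $e$ evaluate (10) for all $i$, compute $x^j_e$, and update $X_e$.

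**Figure 3:** Step $j$ as executed by the routers.

A step takes $L$ rounds. On each link it uses $2kL$ messages, $O(kL)$ operations, and $O(kL)$ memory cells, which the next step reuses. Here each term of a sum in (9) is charged to its link, and a node's own values are charged to any incident link.

Discarding repeated source-sink pairs is done once, locally, with a search tree on at most $n^2$ keys. It takes $O(k\log n)=O(kT)$ operations per router. Over $T$ steps we therefore obtain the four resource bounds of Theorem 1.2.

## 4. DISTRIBUTED ALGORITHM FOR MAXIMUM MULTICOMMODITY FLOWS

The same execution produces the flow. Each link keeps a running sum of $F^j_i(e)$ for each commodity $i$, and finally outputs

$$\frac1{(1+\delta)^2\,T}\sum_{j<T}F^j_i(e)=\sum_{p\in\mathcal P_i:\ p\ni e}\hat f_p .$$

This requires $k$ more memory cells and no more messages. The outputs are the link totals of the path flow $\hat f$, so they conserve flow exactly and decompose into paths of at most $L$ hops.

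The routers thus compute precisely the solutions $\hat x$ and $\hat f$ of Figure 2 within the stated resources. Together with Lemma 2.1, this proves Theorem 1.2. □
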